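# How Many Independent Samples Is a Source-Space Search Worth? A Sharp Speed Limit for Crank–Nicolson Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow-based generative model can be guided at test time by searching its Gaussian source. Best-of-$N$ searches with independent draws. Source Parallel Tempering (SPT) instead rotates earlier draws toward fresh noise, using preconditioned Crank–Nicolson (pCN) proposals. We determine the most that this reuse can gain. Among all adaptive searches with rotation angles at least $\theta$, in all dimensions, the least expected number of generator calls needed to reach an event of probability $\varepsilon\to0$ is
$$\frac{1+o(1)}{\sin\theta}\;\varepsilon^{-1/\kappa}\Big(4\pi\log\frac1\varepsilon\Big)^{(1-1/\kappa)/2},\qquad \kappa=\cot^2\frac\theta2 .$$
Thus $N$ calls are worth at most about $N^\kappa$ independent samples. The largest Kullback–Leibler divergence they can create is $\kappa\log N-\frac{\kappa-1}{2}\log\log N+O(1)$, and SPT attains this value. We also obtain a mixing-time lower bound for SPT that holds for every reward and every temperature ladder. The main tool is a new inequality that bounds the hitting time of any population search by an integral of Gaussian noise stability.

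## 1. Introduction

Let a pretrained generator $T$ map the source $q=\mathcal N(0,I_d)$ to data. Test-time guidance with reward $R$ and strength $\beta$ can be carried out by sampling
$$\tilde q(z)\propto q(z)\exp\big(\beta R(T(z))\big)\tag{1}$$
and returning $T(z)$. Nearly all of the cost lies in the calls to $T$.

For best-of-$N$, the return on this cost is well understood. An event of probability $\varepsilon$ takes $1/\varepsilon$ calls on average, and the selected sample is within $\log N$ nats of the base model [2]. Wang et al. [1] introduced SPT, which runs tempered pCN chains with angles $\theta_0>\dots>\theta_K$ and exchanges their states. They report large gains over best-of-$N$ and prove geometric convergence.

Two issues remain. First, their rate is unspecified, so it does not show how the angles matter. Second, the accounting for best-of-$N$ does not carry over. Each proposal in SPT starts from a point that earlier rewards have already selected, so the gains compound. This leads to our question:

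*How many independent samples can $N$ adaptive pCN proposals replace?*

### 1.1. Our Contribution

We answer the question for every method built from pCN proposals, whatever its rules for acceptance, exchange, resampling or angle adaptation. We first prove that the divergence from the source is at most $\kappa\log(1+(N-1)\sin^2\theta)$ (Theorem 3.2).

Our main result is an isoperimetric inequality for search (Theorem 3.3). It determines the optimal hitting time up to universal constants for all $\theta$ and $\varepsilon$, and with the exact leading constant for fixed $\theta$ (Theorem 4.1). Asymptotically, the easiest event is a half-space, and one greedy chain reaches it optimally.

For SPT, it follows that a target lying $\ell$ nats from the source requires at least order $e^{\ell\tan^2(\theta_K/2)}$ calls (Corollary 4.2). It also follows that SPT can create the largest possible divergence, up to an additive constant (Corollary 4.3).

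### 1.2. Additional Related Works

Independent draws are analyzed in [2; 3], and noise-space search is studied empirically in [4]. Convergence guarantees for pCN and parallel tempering appear in [5; 6; 7], and [8] extends the guarantee of [1] to a hybrid sampler. Lower bounds are known for specially constructed hard targets, both for pCN [9] and for arbitrary samplers of Lipschitz tilts [10]. Our lower bound applies to every target, and is sharp on the easiest one.

The closest results we know concern evolutionary algorithms. On the Boolean cube, a greedy chain on the Hamming-distance objective is essentially the fastest mutation-based search for a single point [11; 12]. Lower bounds for approaching a point by isotropic steps are given in [13]. Here the target is an arbitrary set, constrained only by its measure.

Ranking states by their remaining search time is an idea from [14; 15], and integrals of isoperimetric profiles are familiar from upper bounds on mixing [16]. We also use theorems of Borell [17] and Nelson [18], and Rota's martingale representation [19]. The new step is the weighted flux bound of Lemma A.3.

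### 1.3. Organization

Section 2 fixes notation. Section 3 states the limits on source-space search, and Section 4 shows that they are attained. Section 5 gives examples. The proofs are in Appendix A.

## 2. Background: pCN and Noise Stability

The pCN proposal of angle $\alpha$ moves $z$ to $z\cos\alpha+\xi\sin\alpha$, where $\xi\sim q$. We write $Q_\alpha$ for its kernel. The angle $\pi/2$ gives an independent draw.

SPT initializes $K+1$ chains independently from $q$, at inverse temperatures $0=\beta_0<\dots<\beta_K=\beta$. In each of $t_{\max}$ sweeps, chain $k$ makes one Metropolis step with proposal $Q_{\theta_k}$. Metropolis swaps are then attempted between chains $(0,1),\dots,(K-1,K)$, in that order. The output is the state of chain $K$.

Throughout, $\theta\in(0,\pi/2)$ and
$$\rho=\cos\theta,\qquad \tau=\tan\frac\theta2,\qquad \kappa=\tau^{-2}=\frac{1+\rho}{1-\rho}.$$
Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $m=\bar\Phi(u)$ and independent standard normals $Z,\xi$, define
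$$\Lambda_\theta(m)=\mathbb P\big(Z\ge u,\ Z\cos\theta+\xi\sin\theta\ge u\big),\qquad I_\theta(\varepsilon)=\int_\varepsilon^1\frac{dm}{\Lambda_\theta(m)}.\tag{2}$$
Thus $\Lambda_\theta(m)$ is the noise stability of a half-space of measure $m$. The Rényi divergence of order $a>1$ is $D_a(\mu\|q)=\frac1{a-1}\log\int(d\mu/dq)^a\,dq$. It dominates the Kullback–Leibler (KL) divergence.

## 3. Limits of Source-Space Search

### 3.1. Adaptive Searches

**Definition 3.1.** A *$\theta$-search* is a sequence $z_1,z_2,\dots$ in $\mathbb R^d$, adapted to a filtration $(\mathcal F_n)$, such that $z_1\sim q$ and
$$z_{n+1}=z_{J_n}\cos\alpha_n+\xi_{n+1}\sin\alpha_n .$$
The parent $J_n\le n$ and the angle $\alpha_n\in[\theta,\pi/2]$ are $\mathcal F_n$-measurable, and $\xi_{n+1}\sim q$ is independent of $\mathcal F_n$. An *output with budget $N$* is any random choice among $z_1,\dots,z_N$. For a Borel set $A$, put $\mathsf N_A=\min\{n:z_n\in A\}$.

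Each point is charged one generator call. The choices may use complete knowledge of $T$ and $R$, on which we assume nothing beyond measurability. SPT is a $\theta_K$-search with budget $N=(K+1)(t_{\max}+1)$.

**Theorem 3.2.** *The law $\mu$ of any output of a $\theta$-search with budget $N$ satisfies*
$$\mathrm{KL}(\mu\|q)\le D_{1+\sec\theta}(\mu\|q)\le\kappa\log\big(1+(N-1)\sin^2\theta\big)\le\kappa\log N.\tag{3}$$

By data processing, the same bounds hold between the guided and unguided distributions in data space.

### 3.2. An Isoperimetric Inequality for Search

Theorem 3.2 has the correct exponent but misses a logarithmic correction. To find the exact cost, we must account for all the intermediate sets that a search could use on its way to the target.

**Theorem 3.3.** *Let $q(A)=\varepsilon\in(0,1)$. In every dimension, the following hold.*

*(i) If every angle equals $\theta$, then $\mathbb E\,\mathsf N_A\ge1+I_\theta(\varepsilon)$.*

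*(ii) Every $\theta$-search has $\mathbb E\,\mathsf N_A\ge1+\frac12I_\theta(\varepsilon)$.*

*(iii) For each $\delta>0$, every $\theta$-search has $\mathbb E\,\mathsf N_A\ge(1-\delta)I_\theta(\varepsilon)-C_{\theta,\delta}$.*

As $\theta\to\pi/2$, the bound in (i) becomes $1/\varepsilon$, the cost of independent sampling. As $\theta\to0$, it becomes $1+\log(1/\varepsilon)$, the cost of an ideal search that samples directly from the set of improvements [20].

*Remark 3.4 (Discrete sources).* The proof of (i) uses only reversibility, positive semidefiniteness, a stability bound, and a positive chance of proposing into $A$. It therefore applies to the uniform cube with bit-flip probability $\gamma\in(0,1/2]$, where hypercontractivity gives the stability bound $m^{1/(1-\gamma)}$ [21]. The result is $\mathbb E\,\mathsf N_A\ge1+k(\varepsilon^{-1/k}-1)$ with $k=(1-\gamma)/\gamma$.

## 4. The Optimal Search

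### 4.1. Algorithm

The extremal search is the classical $(1+1)$ evolution strategy with an explicit angle rule.

---
**Algorithm 1** Greedy search for $A=\{z:\langle e,z\rangle\ge u\}$, where $|e|=1$

1. Draw $z\sim q$.
2. While $v:=\langle e,z\rangle<u$, repeat steps 3 and 4.
3. Choose $\alpha$ with $\tan(\alpha/2)=\max\{\tau,\ 1/\max(v,1)\}$.
4. Draw $z'\sim Q_\alpha(z,\cdot)$, and replace $z$ by $z'$ if $\langle e,z'\rangle>v$.
---

*Rationale:* A proposal from level $v$ is an improvement with probability $\bar\Phi(v\tan(\alpha/2))$. Shrinking the angle keeps this probability bounded below until the floor $\theta$ is reached. After that, the last few improvements dominate the cost.

### 4.2. Theoretical Analysis

Let $N^*_\theta(\varepsilon)$ be the infimum of $\mathbb E\,\mathsf N_A$ over all dimensions, all sets with $q(A)\le\varepsilon$, and all $\theta$-searches.

**Theorem 4.1.** *There is a universal constant $C$ such that, for all $\theta$ and $\varepsilon$,*
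$$1+\tfrac12I_\theta(\varepsilon)\le N^*_\theta(\varepsilon)\le C\big(1+I_\theta(\varepsilon)\big).\tag{4}$$
*For fixed $\theta$ and $\varepsilon\to0$,*
$$N^*_\theta(\varepsilon)\sim I_\theta(\varepsilon)\sim\frac{\varepsilon^{-1/\kappa}}{\sin\theta}\Big(4\pi\log\frac1\varepsilon\Big)^{(1-1/\kappa)/2}.\tag{5}$$
*Algorithm 1 attains both upper bounds.*

A sampler has to reach the region where its target lives. This gives the following constraint.

**Corollary 4.2.** *Suppose that $\tilde q\big(\log\frac{d\tilde q}{dq}\ge\ell\big)\ge\frac12$ for some $\ell>0$. If the output law $\mu$ of a $\theta$-search with budget $N$ satisfies $\mathrm{TV}(T_\sharp\mu,T_\sharp\tilde q)\le\frac14$, then*
$$N\ge\tfrac14N^*_\theta(e^{-\ell})\ge\tfrac\kappa8\big(e^{\ell/\kappa}-1\big).$$

In particular, SPT can reach this accuracy only if $\tan^2(\theta_K/2)\le\log(1+8N)/\ell$. No choice of temperatures or exchange rule removes this requirement.

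**Corollary 4.3** (Informal)**.** *For fixed $\theta$, the largest value of $\mathrm{KL}(\mu\|q)$ with budget $N$ is*
$$\kappa\log N-\tfrac{\kappa-1}2\log\log N+O(1).\tag{6}$$
*SPT with a fixed number of chains attains it for a bounded Lipschitz reward.*

The formal statement is in Appendix A.5.

## 5. Analytic Examples

At $\theta=\pi/3$ we have $\kappa=3$, so the best possible speed-up over independent sampling is cubic:
$$N^*_{\pi/3}(\varepsilon)\sim\frac2{\sqrt3}\Big(\frac{4\pi\log(1/\varepsilon)}\varepsilon\Big)^{1/3}.$$

The fixed-budget image experiment of [1] uses $3\cdot35=105$ generator calls. The table evaluates (3) at that budget for several possible angles, rounding up.

| Smallest angle | $\kappa$ | Bound on KL (nats) |
|---|---|---|
| $\pi/2$ (best-of-$N$) | $1$ | 4.7 |
| $\pi/3$ | $3$ | 13.2 |
| $\pi/4$ | $3+2\sqrt2$ | 23.2 |
| $\pi/6$ | $7+4\sqrt3$ | 46.0 |

## 6. Concluding Remarks

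The smallest rotation angle fixes the best exchange rate between pCN proposals and independent samples. Populations and tempering can help on difficult rewards, but they cannot asymptotically beat one greedy chain on a half-space.

Our bounds are sharp for hitting times and for divergence. We do not claim that SPT mixes in the time given by Corollary 4.2, since a difficult reward may need much longer. Gradient moves and proposals that combine several earlier points fall outside Definition 3.1, and we leave their limits open.

# A. Proofs

## A.1. Preliminaries

Norms and inner products of functions are taken under $q$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup, which multiplies Hermite polynomials of degree $n$ by $e^{-nt}$. Then $Q_\alpha=P_t$ when $\cos\alpha=e^{-t}$. Write
$$t_0=-\log\rho,\qquad \Lambda=\Lambda_\theta,\qquad Q^*\psi=\sup_{\theta\le\alpha\le\pi/2}Q_\alpha\psi .$$

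**Borell's theorem** [17]. If $g:\mathbb R^d\to[0,1]$ has mean at most $m$, then
$$\langle g,Q_\alpha g\rangle\le\Lambda_\alpha(m).\tag{7}$$
The usual statement is for indicators. It extends to $g$ by considering the set $\{(z,z_0):\bar\Phi(z_0)\le g(z)\}\subset\mathbb R^{d+1}$, whose indicator has a Hermite expansion containing that of $g$.

**Nelson's theorem** [18]. For the conjugate exponents $r=1+\rho$ and $r'=1+1/\rho$, we have $\|Q_\theta\psi\|_{r'}\le\|\psi\|_r$. By Hölder's inequality, this gives
$$\Lambda(m)\le m^{1+1/\kappa},\qquad I_\theta(\varepsilon)\ge\kappa(\varepsilon^{-1/\kappa}-1).\tag{8}$$

**Tail estimates.** The two Gaussian variables in (2) are exchangeable, and the second exceeds the first exactly when $\xi>\tau Z$. Hence
$$\Lambda(\bar\Phi(u))=2\int_u^\infty\varphi(v)\bar\Phi(\tau v)\,dv\sim\frac{e^{-(1+\tau^2)u^2/2}}{\pi\tau(1+\tau^2)u^2}\qquad(u\to\infty).\tag{9}$$
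The asymptotic follows from $\bar\Phi(x)\sim\varphi(x)/x$, and it is uniform for $\tau$ in compact subsets of $(0,1]$. The function $\Lambda$ is increasing and $C^1$, and $m^2\le\Lambda(m)\le m$. Substituting $m=\bar\Phi(v)$ in (2) gives
$$I_\theta(\bar\Phi(u))\sim\frac{\sqrt{2\pi}\,u}{\sin\theta}\,e^{\tau^2u^2/2}\sim\frac1{(1-\rho)\bar\Phi(\tau u)}.\tag{10}$$
For $\varepsilon=\bar\Phi(u)$ we have $\sqrt{2\pi}\,ue^{u^2/2}\sim1/\varepsilon$ and $u^2\sim2\log(1/\varepsilon)$. Thus (10) proves the second equivalence in (5).

**Adaptive angles.** Let $(X_t)$ be the stationary Ornstein–Uhlenbeck process. For bounded $\psi\ge0$, set
$$M_t=(P_{t/2}\psi)(X_{t/2}),\qquad M_a^*=\sup_{t\in a+\mathbb Q_{\ge0}}M_t .$$

**Lemma A.1.** *For $a>0$ and bounded $\chi\ge0$,*
$$\|Q^*\psi\|_{r'}\le r\|\psi\|_r,\tag{11}$$
$$\big\langle\chi,\sup_{t\ge a}P_t\psi\big\rangle\le\mathbb E\big[(P_{a/2}\chi)(X_{a/2})\,M_a^*\big],\tag{12}$$
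$$2\,\mathbb E[M_aM_a^*]\ge\mathbb E[(M_a^*)^2]+\|\psi\|_1^2.\tag{13}$$

*Proof.* We follow Rota [19]. By reversibility, $M_t=\mathbb E[\psi(X_0)\mid X_s,\ s\ge t/2]$ is a reverse martingale. Also, $\mathbb E[M_t\mid X_0]=P_t\psi(X_0)$. Continuity in $t$ therefore gives
$$\sup_{t\ge a}P_t\psi(X_0)\le\mathbb E[M_a^*\mid X_0].$$
Multiplying by $\chi(X_0)$, taking expectations, and conditioning on $(X_s)_{s\ge a/2}$ proves (12).

The display also holds at $a=0$ when $\psi$ is replaced by the continuous function $Q_\theta\psi$. Doob's inequality then gives $\|Q^*\psi\|_{r'}\le r\|Q_\theta\psi\|_{r'}$, and Nelson's theorem gives (11).

For a sequence $m_0,\dots,m_n$ with running maximum $\bar m_k$, summation by parts yields
$$\sum_{k<n}\bar m_k(m_{k+1}-m_k)=\bar m_nm_n-m_0^2-\sum_{k<n}\bar m_{k+1}(\bar m_{k+1}-\bar m_k)\le\bar m_nm_n-\tfrac12\bar m_n^2-\tfrac12m_0^2 .$$
Apply this to $M$ at finitely many decreasing times ending at $a$. The left side has mean zero, and $\mathbb E m_0^2\ge\|\psi\|_1^2$. Letting the sets of times increase proves (13). $\square$

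## A.2. Proof of Theorem 3.2

Let $V_n$ be the supremum of $\mathbb E\max_{i\le n}\psi(z_i)$ over bounded $\psi\ge0$ with $\|\psi\|_r\le1$. Then $V_1=1$. For such $\psi$, Jensen's inequality, the identity $r/\rho=r'$, and (11) give
$$\mathbb E\psi(z_{n+1})\le\mathbb E\max_{i\le n}Q^*\psi(z_i)\le\Big(\mathbb E\max_{i\le n}(Q^*\psi)^{1/\rho}(z_i)\Big)^\rho\le V_n^\rho\|Q^*\psi\|_{r'}\le(1+\rho)V_n^\rho .$$
Hence $V_{n+1}\le V_n+(1+\rho)V_n^\rho$. By concavity of $x^{1-\rho}$,
$$V_{n+1}^{1-\rho}\le V_n^{1-\rho}+(1-\rho)(1+\rho),\qquad\text{so}\qquad V_N^{1-\rho}\le1+(N-1)\sin^2\theta .$$
By duality, $\mu\ll q$ and $\|d\mu/dq\|_{r'}\le V_N$. Therefore $D_{r'}(\mu\|q)\le r\log V_N$, which proves (3). $\square$

## A.3. Proof of Theorem 3.3

Let $\Theta$ be the set of permitted angles, so $\Theta=\{\theta\}$ in (i) and $\Theta=[\theta,\pi/2]$ otherwise. We first bound the cost of an arbitrary search using a function of a single point.

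**Lemma A.2.** *There is a finite Borel function $H$, equal to $0$ on $A$ and at least $1$ elsewhere, such that*
$$\sup_{\alpha\in\Theta}\int\big(H(z)-H(y)\big)_+Q_\alpha(z,dy)=1\qquad(z\notin A).\tag{14}$$
*Every search with angles in $\Theta$ satisfies $\mathbb E\,\mathsf N_A\ge1+\int H\,dq$.*

*Proof.* Let $G\ge0$ be Borel and vanish on $A$. For $h\ge0$, put
$$\Psi_G(z,h)=\sup_{\alpha\in\Theta}\int(h-G(y))_+\,Q_\alpha(z,dy).$$
The integral is continuous in $\alpha$, so $\Psi_G$ is Borel in $z$. It is convex in $h$ and lies between $hQ_\theta(z,A)$ and $h$. Since $Q_\theta(z,A)>0$, the equation $\Psi_G(z,h)=1$ has a unique root, which lies in $[1,1/Q_\theta(z,A)]$.

Define $\mathcal TG$ to be this root off $A$, and zero on $A$. The map $\mathcal T$ is order preserving. Hence the functions $\mathcal T^n0$ increase to a finite Borel limit $H$. For fixed $z$, the densities of $Q_\alpha(z,\cdot)$, $\alpha\in\Theta$, have a common integrable majorant. Dominated convergence therefore applies uniformly in $\alpha$, and gives (14).

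Now let $Y_n=\min_{i\le n}H(z_i)$. Since $Y_n\le H(z_{J_n})$,
$$\mathbb E[Y_n-Y_{n+1}\mid\mathcal F_n]\le\mathbb E\big[(H(z_{J_n})-H(z_{n+1}))_+\mid\mathcal F_n\big]\le1 .$$
We may assume that $\mathsf N_A<\infty$ almost surely. Then $H(z_1)=\sum_{n\ge1}\mathbf 1_{\{n<\mathsf N_A\}}(Y_n-Y_{n+1})$, and taking expectations finishes the proof. $\square$

To bound $\int H\,dq$ from below, we integrate (14) against a weight. Let $S_h=\{H\le h\}$, so that $S_0=A$. For $m\in[\varepsilon,1)$, let $h_m$ be the lower $m$-quantile of $H$. Put
$$g_m=\mathbf 1_{\{H<h_m\}}+c_m\mathbf 1_{\{H=h_m\}},$$
where $c_m\in[0,1]$ is chosen to make the mean equal to $m$. Almost everywhere, $g_m\le\mathbf 1_{S_h}$ if $m\le q(S_h)$, and $g_m\ge\mathbf 1_{S_h}$ if $m\ge q(S_h)$. Define
$$w_s=1+\int_s^1g_m\frac{\Lambda'(m)}{\Lambda(m)^2}\,dm,\qquad w=w_\varepsilon .$$
Integration by parts gives
$$\int_{A^c}w\,dq=1-\varepsilon+\int_\varepsilon^1(m-\varepsilon)\frac{\Lambda'(m)}{\Lambda(m)^2}\,dm=I_\theta(\varepsilon).$$
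We also have $(H(z)-H(y))_+=\int_0^\infty\mathbf 1_{S_h^c}(z)\mathbf 1_{S_h}(y)\,dh$. Multiplying (14) by $w$ and integrating therefore yields
$$I_\theta(\varepsilon)\le\int_0^\infty F(h)\,dh,\qquad F(h)=\Big\langle w\mathbf 1_{S_h^c},\ \sup_{\alpha\in\Theta}Q_\alpha\mathbf 1_{S_h}\Big\rangle.\tag{15}$$

**Lemma A.3.** *Let $s=q(S_h)$.*

*(a) If $\Theta=\{\theta\}$, then $F(h)\le1-s$.*

*(b) If $\Theta=[\theta,\pi/2]$, then $F(h)\le2(1-s)$.*

*(c) If $\Theta=[\theta,\pi/2]$, then $F(h)\le1-s+2\eta(s)$, where the function $\eta$ depends only on $\theta$ and tends to $0$ as $s\to0$.*

*Proof.* Write $S=S_h$ and $\lambda=\sqrt{\Lambda(s)}$, so that $s\le\lambda\le\sqrt s$. The ordering of the functions $g_m$ gives
$$w\mathbf 1_{S^c}=w_s-\lambda^{-2}\mathbf 1_S.\tag{16}$$
By (7), $\|P_{t_0/2}g_m\|_2\le\sqrt{\Lambda(m)}$. Minkowski's inequality then gives
$$\|P_{t_0/2}w_s\|_2\le1+\int_s^1\frac{\Lambda'(m)}{\Lambda(m)^{3/2}}\,dm=\frac2\lambda-1.\tag{17}$$

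(a) Put $y=\|P_{t_0/2}\mathbf 1_S\|_2\ge s$. By (16), (17) and Cauchy–Schwarz,
$$\langle w\mathbf 1_{S^c},Q_\theta\mathbf 1_S\rangle\le y\Big(\frac2\lambda-1\Big)-\frac{y^2}{\lambda^2}=1-y-\Big(1-\frac y\lambda\Big)^2\le1-s.\tag{18}$$
This computation does not use (14), so (18) holds for either choice of $\Theta$.

(b) Apply Lemma A.1 with $\psi=\mathbf 1_S$, $\chi=w\mathbf 1_{S^c}$ and $a=t_0$. Put $y^2=\mathbb E[(M_{t_0}^*)^2]$. By (12), (13), (16) and (17),
$$F(h)\le y\Big(\frac2\lambda-1\Big)-\frac{y^2+s^2}{2\lambda^2}\le2-2\lambda+\frac{\lambda^2}2-\frac{s^2}{2\lambda^2}\le2(1-s).$$
The second inequality maximizes over $y$, and the third uses $s\le\lambda\le\sqrt s$.

(c) It suffices to show that every $g:\mathbb R^d\to[0,1]$ of mean $m$ satisfies
$$\langle g,\ Q^*\mathbf 1_S-Q_\theta\mathbf 1_S\rangle\le\eta(s)\,\lambda\sqrt{\Lambda(m)}.\tag{19}$$
Indeed, $w\mathbf 1_{S^c}\le w_s$. Integrating (19) as in (17) shows that replacing $Q_\theta$ by $Q^*$ adds at most $2\eta(s)$ to (18).

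Write $s=\bar\Phi(u)$, where we may assume that $u$ is large. Constants below depend only on $\theta$. Let $\Gamma_t=\Lambda_\alpha$ for $\cos\alpha=e^{-t}$. By the Hermite expansion, $\Gamma_t$ is nonincreasing in $t$. By (9), uniformly for $t\in[t_0/2,t_0+2]$,
$$\Gamma_t(s)\asymp u^{-2}e^{-u^2b(t)},\qquad b(t)=\frac1{1+e^{-t}}.\tag{20}$$
On this interval, $b'\ge c>0$ and $|b''|\le1$. The Gaussian kernel is smooth in $t$, so pointwise
$$Q^*\mathbf 1_S-Q_\theta\mathbf 1_S\le\int_{t_0}^{t_0+1}(\partial_tP_t\mathbf 1_S)_+\,dt+\sup_{t\ge t_0+1}P_t\mathbf 1_S.\tag{21}$$
By (12), Doob's $L^2$ inequality and (7), the inner product of the last term with $g$ is at most
$$2\sqrt{\Gamma_{t_0+1}(m)\,\Gamma_{t_0+1}(s)}\le Ce^{-cu^2/2}\lambda\sqrt{\Lambda(m)}.$$

For the integral in (21), fix $t\in[t_0,t_0+1]$ and set $\omega=u^2b'(t)$. Let $\mathbf 1_S=\sum_nf_n$ be the Hermite decomposition by degree. Define
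$$D=(\partial_t+\omega)P_t\mathbf 1_S=\sum_n(\omega-n)e^{-nt}f_n,\qquad \hat g=g\mathbf 1_{\{D>0\}}.$$
Since $\omega P_t\mathbf 1_S\ge0$, Cauchy–Schwarz and (7) give
$$\langle g,(\partial_tP_t\mathbf 1_S)_+\rangle\le\langle\hat g,D\rangle\le\sqrt{\Lambda(m)}\,\Big(\sum_n(\omega-n)^2e^{-nt}\|f_n\|_2^2\Big)^{1/2}.$$
Use $x^2\le e^x+e^{-x}$ with $x=(\omega-n)/u$, and then apply (7) at the times $t\pm1/u$. The sum is at most
$$u^2\big(e^{\omega/u}\,\Gamma_{t+1/u}(s)+e^{-\omega/u}\,\Gamma_{t-1/u}(s)\big)\le Cu^2\Gamma_t(s)\le Cu^2\lambda^2e^{-cu^2(t-t_0)}.$$
Both inequalities follow from (20), the first by Taylor expansion of $b$. Taking square roots and integrating in $t$ gives $Cu^{-1}\lambda\sqrt{\Lambda(m)}$. Thus (19) holds with $\eta(s)=C/u$. $\square$

*Proof of Theorem 3.3.* We have $\int_0^\infty(1-q(S_h))\,dh=\int H\,dq$. Parts (i) and (ii) therefore follow from (15), Lemma A.2, and Lemma A.3(a) and (b).

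For (iii), choose $s_0\in(0,1)$, depending only on $\theta$ and $\delta$, such that $2\eta(s)\le\delta(1-s)$ for $s\le s_0$. Let $h_0$ be the least $h\ge0$ with $q(S_h)\ge s_0$. Taking $\alpha=\pi/2$ in (14) gives $s_0(H(z)-h_0)\le1$ for all $z$. Hence $F(h)=0$ for $h\ge h_0+1/s_0$.

Using Lemma A.3(c) below $h_0$ and Lemma A.3(b) above it, we obtain
$$I_\theta(\varepsilon)\le(1+\delta)\int H\,dq+\frac2{s_0}.$$
Lemma A.2 now gives (iii). $\square$

## A.4. Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* The lower bounds follow from Theorem 3.3, after enlarging $A$ to have measure $\varepsilon$. For the upper bounds, run Algorithm 1 with $\bar\Phi(u)=\varepsilon$.

**Uniform bound.** Constants in this step are universal, and we use $\bar\Phi(x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$. Reaching level $1$ takes $1/\bar\Phi(1)$ calls on average, so assume that $u>1$.

At a level $v\ge1$, put $a=\max(\tau,1/v)$ and $x=av=\max(\tau v,1)$. The proposal has level $v+(\xi-x)\sin\alpha$, where $\xi$ is standard normal and $\sin\alpha=2a/(1+a^2)\ge a$. With probability $\bar\Phi(x+1/x)\ge c\,\bar\Phi(\tau v)$, we have $\xi\ge x+1/x$. The level then rises by at least $1/v$, so $v^2$ rises by at least $2$.

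The expected number of calls made while $v^2\in[j,j+1)$ is therefore at most $C/\bar\Phi(\tau\sqrt{j+1})$. This is at most $C'/\bar\Phi(\tau\sqrt{j-1})$. Summing over integers $1\le j<u^2$ gives
$$\mathbb E\,\mathsf N_A\le C+C\int_0^u\frac{v\,dv}{\bar\Phi(\tau v)}\le C+2C\,I_\theta(\varepsilon).$$
The last step uses $\varphi(v)\ge v\bar\Phi(v)$ and the bound $\Lambda(\bar\Phi(v))\le2\bar\Phi(v)\bar\Phi(\tau v)$ from (9).

**Exact constant.** Fix $\theta$. Above level $1/\tau$, the algorithm uses the angle $\theta$. Put $B(v)=1/\bar\Phi(\tau v)$ and define the nonincreasing potential
$$G(v)=\frac{B(u)-\rho B(v)}{1-\rho}\,\mathbf 1_{\{v<u\}}.$$
A proposal from $v<u$ exceeds level $x$ with probability $p(x)=\bar\Phi(\tau v+(x-v)/\sin\theta)$. The expected decrease of $G$ in one step is thus
$$\Delta(v,u)=B(u)p(u)+\frac\rho{1-\rho}\int_v^uB'(x)p(x)\,dx .$$
Set $x=v+y/v$ and $\gamma=\rho/(1+\rho)$. As $v\to\infty$, Mills' ratio gives, uniformly for bounded $y\ge0$,
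$$B(x)p(x)\to e^{(\tau^2-\tau/\sin\theta)y}=e^{-\gamma y},\qquad \frac\rho{1-\rho}\cdot\frac{B'(x)}{vB(x)}\to\gamma .$$
Let $Y=v(u-v)$ and fix $Y_0>0$. If $Y\le Y_0$, then
$$\Delta=e^{-\gamma Y}+\int_0^Y\gamma e^{-\gamma y}\,dy+o(1)=1+o(1).$$
If $Y>Y_0$, then discarding nonnegative terms gives $\Delta\ge1-e^{-\gamma Y_0}-o(1)$.

Hence, for each $\delta\in(0,1)$, there is $v_0\ge1/\tau$ such that $\Delta(v,u)\ge1-\delta$ whenever $v_0\le v<u$. By optional stopping, the expected time to reach $u$ from any level $v\ge v_0$ is at most
$$\frac1{(1-\delta)(1-\rho)\bar\Phi(\tau u)}.\tag{22}$$
The expected time to reach $v_0$ is bounded independently of $u$, by the uniform bound. Comparing (22) with (10) proves (5). $\square$

*Proof of Corollary 4.2.* An angle of $\pi/2$ restarts a search. Repeating a budget-$N$ search independently therefore hits $A$ within $N/\mu(A)$ calls on average. Hence
$$\mu(A)\le N/N^*_\theta(\varepsilon)\qquad\text{whenever }q(A)\le\varepsilon.\tag{23}$$
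Take $A=\{\log(d\tilde q/dq)\ge\ell\}$. Markov's inequality gives $q(A)\le e^{-\ell}$. By (1), $A$ is the preimage under $T$ of a superlevel set of $R$, so $\mu(A)\ge\frac12-\frac14$. Now apply (23), (4) and (8). $\square$

## A.5. Formal Version of Corollary 4.3

**Corollary A.4.** *For $N\ge3$, let $L(N)=\kappa\log N-\frac{\kappa-1}2\log\log N$.*

*(a) Every output of a $\theta$-search with budget $N$ satisfies $\mathrm{KL}(\mu\|q)\le L(N)+C_\theta$.*

*(b) Fix $K\ge1$, angles $\pi/2=\theta_0>\dots>\theta_K=\theta$, and the ratios $\beta_k/\beta$. Let $T$ be the identity and $R(z)=\tanh\langle e,z\rangle$, with $|e|=1$. For every $t_{\max}\ge1$ and all sufficiently large $\beta$, the output of SPT satisfies $\mathrm{KL}(\mu\|q)\ge L(N)-C_{\theta,K}$, where $N=(K+1)(t_{\max}+1)$.*

*Proof.* Put $n(\ell)=e^{\ell/\kappa}(1+\ell)^{(1-1/\kappa)/2}$, and define $\ell_N$ by $n(\ell_N)=N$. Then $\ell_N=L(N)+O_\theta(1)$, and $n(\ell+y)\ge e^{y/\kappa}n(\ell)$ for $y\ge0$.

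(a) By (5), $N_\theta^*(e^{-\ell})\ge c_\theta\,n(\ell)$ for all $\ell>0$. Thus (23) gives
$$\mu(A)\le C_\theta e^{-y/\kappa}\qquad\text{whenever }y\ge0\text{ and }q(A)\le e^{-\ell_N-y}.\tag{24}$$
Apply this to $A=\{\log(d\mu/dq)>\ell_N+y\}$ and integrate over $y$. This yields $\mathrm{KL}(\mu\|q)\le\ell_N+C_\theta\kappa$.

(b) Fix all the random draws and let $\beta\to\infty$. Ties have probability zero, so almost surely the run eventually agrees with the following limiting rule. Chains $k\ge1$ accept exactly the improvements, and a swap occurs exactly when it moves the larger reward upward. The output laws therefore converge in total variation. By lower semicontinuity of KL, it suffices to treat the limit.

In the limit, each sweep carries the best current state to chain $K$. The level $v$ of that chain thus becomes at least
$$\max\{v,\ v\cos\theta+\xi\sin\theta,\ \xi'\},$$
where $\xi$ and $\xi'$ are fresh standard normals supplied by chains $K$ and $0$. The draws $\xi'$ reach $v_0$ in bounded expected time. Since $G$ is nonincreasing, the proof of (22) applies from then on, say with $\delta=1/2$. By (10), the expected number of sweeps needed to reach the level $u$ with $\bar\Phi(u)=e^{-\ell}$ is at most $C_\theta\,n(\ell)$.

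Let $W(z)=-\log\bar\Phi(\langle e,z\rangle)$, which is standard exponential under $q$. Markov's inequality and $t_{\max}\ge N/(2K+2)$ give
$$\mu(W<\ell_N-y)\le C_{\theta,K}\,e^{-y/\kappa}\qquad(y\ge0).$$
Together with (24), this shows that $\mathbb E_\mu|W-\ell_N|\le C_{\theta,K}$. Finally, the variational formula for KL, applied to the function $W-|W-\ell_N|$, gives
$$\mathrm{KL}(\mu\|q)\ge\mathbb E_\mu\big[W-|W-\ell_N|\big]-\log\int_0^\infty e^{-|x-\ell_N|}\,dx\ge\ell_N-2C_{\theta,K}-\log2 .\qquad\square$$
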